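\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{The Minimax Regret of Projection-free Online Learning\\ with Strongly Convex Losses in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-free online algorithms access the feasible set through a linear optimization oracle. For strongly convex losses, an arbitrary convex set in $\R^n$ and one oracle call per round, Garber and Kretzu, and independently Wan and Zhang, proved a regret bound of $O(T^{2/3})$ over $T$ rounds. Under the same assumptions and with the same number of calls, we obtain regret
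$\frac{G^2}{2\alpha}\ln T+O\big(\frac{G^2}{\alpha}\min\{T^{2/3},\,n\ln(2n)\}\big)$,
where $\alpha$ is the strong convexity parameter and $G$ bounds the subgradients. The first term is the guarantee of projected gradient descent, including its constant, so the cost of giving up projections stays bounded as $T$ grows. We prove a slightly finer bound together with a matching lower bound for randomized algorithms. This determines the minimax regret for all $n$ and $T$ up to a universal constant. In particular, the rate $T^{2/3}$ can be beaten exactly when $n=o(T^{2/3})$. The results concern regret and oracle calls; computation that does not access the feasible set is not restricted.
\end{abstract}

\section{INTRODUCTION}

For many convex sets that arise in machine learning, such as flow polytopes, matroid polytopes and nuclear-norm balls, optimizing a linear function is much easier than computing a projection. This motivates the Frank-Wolfe method \cite{FW56,Jaggi13} and, more generally, algorithms that access the feasible set only through a \emph{linear optimization oracle} (LOO). In online learning, the basic question is how much regret such an algorithm must incur when it makes one call per round.

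Hazan and Kale \cite{HK12} obtained $O(T^{3/4})$ regret for convex losses with their Online Frank-Wolfe method. This rate was recently shown to be optimal when the dimension may grow with $T$ \cite{Aggarwal26,Sinha26,WGKT26}. For $\alpha$-strongly convex losses, Garber and Kretzu \cite{GK21} and Wan and Zhang \cite{WZ21} proved the rate $O(T^{2/3})$, which \cite{GK22} recovered by another method up to a logarithmic factor. To our knowledge, no better rate has been published for arbitrary sets and one call per round. With projections, on the other hand, gradient descent has regret at most $\frac{G^2}{2\alpha}(1+\ln T)$ \cite{HAK07}. Faster projection-free rates are known for polytopes \cite{GH16}, for strongly convex sets \cite{WZ21}, and with a membership oracle in place of the LOO \cite{Mhammedi22}.

We determine the optimal regret in the setting of \cite{GK21} for every dimension $n$ and horizon $T$. Define
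\begin{equation}\label{eq:rho}
\rho(n,T)=\begin{cases}
T^{2/3}, & T\le n^{3/2},\\
n\big(1+\ln(T/n^{3/2})\big), & n^{3/2}<T\le n^2,\\
n\big(1+\tfrac12\ln n\big), & T>n^2.
\end{cases}
\end{equation}
Note that $\rho(n,T)=O(\min\{T^{2/3},n\ln(2n)\})$. Theorem~\ref{thm:upper} gives a deterministic algorithm with regret $\frac{G^2}{2\alpha}\ln T+O(\frac{G^2}{\alpha}\rho(n,T))$. It needs no smoothness, no inscribed ball and no knowledge of $T$. Theorem~\ref{thm:lower} shows that no algorithm improves on it by more than a constant factor. Table~\ref{tab} compares the bounds. The algorithm computes centroids and moments of explicitly described convex sets, so it does far more work between calls than Online Frank-Wolfe. We claim no improvement in running time.

\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.3}
\caption{Regret for strongly convex losses with $G=\alpha=1$. Only the constants in the second and third rows depend on the feasible set.}\label{tab}
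\begin{tabular}{|c|c|c|c|}\hline
REFERENCE & SET & PER ROUND & REGRET\\ \hline
\cite{HAK07} & any & one projection & $\frac12(1+\ln T)$\\ \hline
\cite{GH16} & polytope & one LOO call & $O(\ln T)$\\ \hline
\cite{WZ21} & strongly convex & one LOO call & $O(\sqrt T)$\\ \hline
\cite{GK21,WZ21} & any & one LOO call & $O(T^{2/3})$\\ \hline
This work (Thm.~\ref{thm:upper}) & any & one LOO call & $\frac12\ln T+O(\rho(n,T))$\\ \hline
This work (Thm.~\ref{thm:lower}) & worst case & one LOO call & $\Omega(\ln T+\rho(n,T))$\\ \hline
\end{tabular}
\end{table}

Our starting point is that a cutting-plane method in the space of directions can approximate a projection with a number of LOO calls that is logarithmic in the accuracy. This idea goes back to \cite{GLS88}. It was used for online learning in \cite{Garber17,HHLL18}, and Halbey, Welzel and Pokutta \cite{HWP26} recently saved a logarithm in offline minimization by keeping all replies as the target point moves. Spreading such a computation over blocks of about $n\ln T$ rounds suggests regret of order $n\ln^2T$. Two further arguments are needed for the optimal bound.

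The first is an amortized analysis of the center-of-gravity method for a moving target. The leader moves by $O(1/t)$ in round $t$, and we show that its projection can be tracked with average error $O(n/t)$, with no logarithmic factor. A period of poor tracking costs the square of its length, so bounding the total length of such periods is not enough. We bound the sum of their squared lengths by integrating a volume potential over a range of scales.

The second argument stops the extra regret from accumulating. Once $t$ exceeds a polynomial in $n$, we run continuous exponential weights \cite{HAK07,NR10} at a low temperature on an \emph{outer} approximation of the feasible set. Over many rounds the mean stays inside a small covariance ellipsoid, much as barrier methods stay inside a Dikin ellipsoid \cite{AHR08}. As in shallow-cut rounding \cite{GLS88}, we test the endpoints of $2n$ semi-axes. If all are nearly feasible, we can follow the mean during the next block almost for free. Otherwise we cut off a constant fraction of the weight, and the resulting drop in the potential pays for that block.

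\section{PRELIMINARIES}

\subsection{Online Convex Optimization with a Linear Oracle}\label{sec:setting}

Let $\K\subset\R^n$ be nonempty, convex and compact, with diameter $D$. Given $w\in\R^n$, the LOO returns a maximizer of $w^\top x$ over $\K$. In round $t$ the learner makes one call, plays $x_t\in\K$, and receives a subgradient $g_t$ of the loss $f_t$ at $x_t$. As in \cite{GK21}, the losses are $\alpha$-strongly convex with subgradients bounded by $G$. That is, the subgradient $g$ available at any $x\in\K$ satisfies
\begin{equation}\label{eq:sc}
\|g\|\le G,\qquad f_t(u)\ge f_t(x)+g^\top(u-x)+\tfrac\alpha2\|u-x\|^2\quad\text{for all }u\in\K .
\end{equation}
The regret is $\Reg_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\K}\sum_{t=1}^Tf_t(x)$.

Applying \eqref{eq:sc} at two points and adding gives $D\le2G/\alpha$. Until Section~\ref{sec:lower} we measure lengths in units of $G/\alpha$ and losses in units of $G^2/\alpha$, so that
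\[
G=\alpha=1,\qquad D\le 2 .
\]
We use the quadratic surrogates of \cite{GK21,WZ21}. Let
\[
\ell_t(x)=g_t^\top(x-x_t)+\tfrac12\|x-x_t\|^2,\qquad F_t=\sum_{i=1}^t\ell_i,\qquad \Phi_t=-\min_{x\in\K}F_t(x).
\]
Then $\Reg_T\le\Phi_T$ and $\Phi_1\le\frac12$. Up to an additive constant, $F_t(x)=\frac t2\|x-y_t\|^2$, where $y_t=\frac1t\sum_{i\le t}(x_i-g_i)$ is the \emph{leader}. From this formula,
\begin{equation}\label{eq:leader}
\dist\big(y_t,\conv\{x_1,\dots,x_t\}\big)\le1,\qquad
\|y_{t+1}-y_t\|=\frac{\|x_{t+1}-g_{t+1}-y_t\|}{t+1}\le\frac4{t+1}.
\end{equation}

\subsection{Notation and Projection Gaps}

We write $\B$ for the Euclidean unit ball, $\mathbf e_i$ for the standard basis vectors, $\Pi_A$ for the projection onto $A$, and $h_A(w)=\max_{x\in A}w^\top x$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. For nonempty compact convex sets $A\subseteq A'$, let
\[
\Delta_{A,A'}(y)=\big(\dist(y,A)^2-\dist(y,A')^2\big)^{1/2}.
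\]

At any moment of a run, $S\subseteq\K$ is the convex hull of all replies so far, and $Q$ consists of $0$ and all directions queried so far. Thus $h_S(w)=h_\K(w)$ for $w\in Q$. For $y\in\R^n$ and $p=\Pi_Sy$, define $U_y$ and $N_y\ge0$ by
\begin{align}
U_y(w)&=2h_S(w)-2w^\top y+\|w\|^2,\nonumber\\
N_y(w)^2&=U_y(w)+\dist(y,S)^2=2h_{S-p}(w)+\|w-(y-p)\|^2.\label{eq:N}
\end{align}
Both terms on the right are nonnegative and vanish at $w=y-p$. The quantity $\Gamma(y)=\min_{w\in Q}N_y(w)$ is the square root of the best known duality gap for projecting $y$ onto $\K$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:gap}
We have $\|\Pi_Ay-\Pi_{A'}y\|\le\Delta_{A,A'}(y)$ and $\Delta_{S,\K}(y)\le\Gamma(y)\le\dist(y,S)$. The functions $\Delta_{A,A'}(y)$, $N_y(w)$ and $\Gamma(y)$ are $1$-Lipschitz in $y$. No oracle call increases $\Delta_{S,\K}(y)$ or $\Gamma(y)$.
\end{lemma}

For $s\ge0$ let
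\[
C(y,s)=\big\{w:N_y(w)^2\le\Gamma(y)^2+s^2\big\}=\Big\{w:U_y(w)\le\min_{w'\in Q}U_y(w')+s^2\Big\}.
\]
A \emph{Frank-Wolfe call at $y$} queries the direction $y-\Pi_Sy$. A \emph{centroid call at $y$} queries the centroid of the compact convex set $C(y,0)$, which is a single point if $\Gamma(y)=0$. Both directions are computed from stored data.

\subsection{Log-concave Distributions}

We use two published results. The first extends Gr\"unbaum's inequality \cite{Grunbaum60}. It follows by taking a marginal, because an isotropic log-concave density on the line is at most $1$ and has mass at least $1/e$ on each side of its mean.

\begin{lemma}[Section 5 of \cite{LV07}]\label{lem:grunbaum}
Under a log-concave density with mean $z$ and covariance $\Sigma$, every halfspace containing a point $q$ has mass at least $1/e-\|\Sigma^{-1/2}(q-z)\|$.
\end{lemma}

\begin{lemma}[Brascamp and Lieb \cite{BL76}]\label{lem:BL}
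Let $\pi$ have density proportional to $e^{-\|x-y\|^2/(2\nu)}$ on a convex body $P$. Then $\Var_\pi\varphi\le\nu\,\E_\pi\|\nabla\varphi\|^2$ for every smooth $\varphi$.
\end{lemma}

The appendix derives the following standard facts about such distributions.

\begin{lemma}\label{lem:gauss}
Let $\pi$ be as in Lemma~\ref{lem:BL}, with mean $z$.
\begin{enumerate}
\item[(a)] $\ln\E_\pi e^{\theta^\top(x-z)}\le\nu\|\theta\|^2/2$ for all $\theta\in\R^n$.
\item[(b)] $\|z-\Pi_Py\|^2\le n\nu$.
\item[(c)] Let $\pi'\propto e^{\xi}\pi$, where $\xi$ is smooth and $\nu\|\nabla\xi\|^2\le\beta<1$ on $P$. Then every bounded measurable $\varphi$ satisfies $(\E_{\pi'}\varphi-\E_\pi\varphi)^2\le\frac{\beta}{1-\beta}\Var_\pi\varphi$.
\end{enumerate}
\end{lemma}

\section{UPPER BOUND}

We refer to round $t+1$ as \emph{step $t$}, so that $y_t$ is known when step $t$ begins. For $\tau=1,2,4,\dots$, \emph{epoch $\tau$} consists of the steps $\tau\le t<2\tau$. It is \emph{early} if $\tau\le n^7$ and \emph{late} otherwise. A late epoch has parameters
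\[
\varepsilon=\tau^{-2},\qquad L=\lceil3n\ln(20/\varepsilon^2)\rceil,\qquad W=(4n+2)L,\qquad \mu=10^5\,nW^2/\tau ,
\]
and is divided into \emph{blocks} of $W$ steps, of which the last may be incomplete. The replies so far define the outer body
\[
K^{+}=\big\{x:\ \|x-x_1\|\le3,\ \ w^\top x\le h_S(w)+\varepsilon\|w\|\ \text{ for all }w\in Q\big\}.
\]
It contains $\K+\varepsilon\B$ and can only shrink during the epoch. The algorithm keeps a copy $P$ of $K^+$, first taken at the end of the first block and occasionally \emph{reset}. Given $P$, let $\pi_t$ have density proportional to $e^{-F_t/\mu}$ on $P$, and let $z_t$ and $\Sigma_t$ be its mean and covariance. Lemma~\ref{lem:gauss} applies to $\pi_t$ with $y=y_t$ and $\nu=\mu/t$.

The \emph{test points} of the block starting at step $a$ are $y_a$ and, unless it is the first block of its epoch, the $2n$ \emph{probes}
\[
z_a\pm\tfrac1{10}\Sigma_a^{1/2}\mathbf e_i,\qquad i=1,\dots,n .
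\]

\begin{algorithm}[ht]
\DontPrintSemicolon
query the direction $0$, play the reply $x_1$ and observe $g_1$\;
\For{$t=1,2,\dots$}{
\uIf{$t$ is odd}{make a Frank-Wolfe call at $y_t$\;}
\uElseIf{the epoch is early}{make a centroid call at $y_t$\;}
\Else{make a centroid call at the next test point of the block, in cyclic order\;}
\eIf{the epoch is early, or $t$ is in its first block}{$x_{t+1}\gets\Pi_Sy_t$\;}{$x_{t+1}\gets\Pi_Sz_t$\;}
play $x_{t+1}$ and observe $g_{t+1}$\;
\If{$t$ completes a block that is the first of its epoch or has a probe outside $K^+$}{reset $P\gets K^+$\;}
}
\caption{Leader tracking with outer exponential weights}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose the losses satisfy \eqref{eq:sc}. Algorithm~\ref{alg}, run in the units of Section~\ref{sec:setting}, plays points of $\K$ and uses one oracle call and one subgradient per round. For every loss sequence and every $T\ge1$,
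\[
\Reg_T\le\frac{G^2}{2\alpha}\ln T+O\Big(\frac{G^2}{\alpha}\,\rho(n,T)\Big).
\]
It also satisfies the dimension-free bound $\Reg_T=O\big(G^{4/3}D^{2/3}\alpha^{-1/3}T^{2/3}+\frac{G^2}{\alpha}\ln(2T)\big)$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $e_t$ be the value of $\Delta_{S,\K}(y_t)$ after the call of step $t$. By \eqref{eq:leader} and Lemma~\ref{lem:gap},
\begin{equation}\label{eq:e}
0\le e_t\le1,\qquad e_{t+1}\le e_t+\frac4{t+1}.
\end{equation}
The first two lemmas adapt the argument of \cite{GK21,WZ21}. They reduce the regret to the errors $e_t$ and bound these errors using only the Frank-Wolfe calls.

\begin{lemma}\label{lem:ftl}
If $x_{t+1}=\Pi_Sy_t$, then $\Phi_{t+1}-\Phi_t\le\frac1{2t}+e_t$.
\end{lemma}
\begin{proof}
Let $p=\Pi_\K y_t$. For $x\in\K$ we have $F_t(x)\ge-\Phi_t+\frac t2\|x-p\|^2$. By Lemma~\ref{lem:gap}, $\ell_{t+1}(x)\ge-\|x-x_{t+1}\|\ge-\|x-p\|-e_t$. Add the two inequalities and minimize over $\|x-p\|$.
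\end{proof}

\begin{lemma}\label{lem:fw}
For every $t\ge1$, $e_t\le8(D^2/t)^{1/3}+4/t$. In particular, $e_t=O(t^{-1/3})$.
\end{lemma}
\begin{proof}
Let $b_t=6(D^2/t)^{1/3}$. By \eqref{eq:e} it suffices to show $e_t\le b_t$ for odd $t$, which we do by induction. Let $\gamma=\Delta_{S,\K}(y_t)$ and $p=\Pi_Sy_t$ before the call, and let $v$ be the reply. Convexity gives $\gamma^2\le2(y_t-p)^\top(\Pi_\K y_t-p)\le2(y_t-p)^\top(v-p)$. The new hull contains $p+\sigma(v-p)$ for all $\sigma\in[0,1]$, so
\[
e_t^2\le(1-\sigma)\gamma^2+\sigma^2D^2 .
\]
If $b_t\ge D$, which covers $t=1$, take $\sigma=1$. Otherwise $t>108$, $b_t<2$ and $tb_t>216$. Then $\gamma\le b_{t-2}+8/(t-1)\le b_t+11/t$, so $\gamma^2\le b_t^2+23b_t/t$. Taking $\sigma=b_t^2/(2D^2)$ yields
\[
e_t^2\le b_t^2+\frac{23b_t}t-\frac{b_t^4}{4D^2}=b_t^2+\frac{(23-54)b_t}{t}\le b_t^2 .\qedhere
\]
\end{proof}

We measure the progress of centroid calls by
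\[
Y(y,s)=\frac1n\ln\frac{\vol C(y,s)}{\vol\B}.
\]
The next lemma describes how this quantity responds to calls, to the scale $s$, and to movement of $y$.

\begin{lemma}\label{lem:vol}
Let $\sigma=(\Gamma(y)^2+s^2)^{1/2}>0$.
\begin{enumerate}
\item[(a)] No call increases $Y(y,s)$. If $\Gamma(y)>0$, a centroid call at $y$ decreases $Y(y,0)$ by at least $\frac1{3n}$.
\item[(b)] $\ln(\min\{1,\sigma^2\}/5)\le Y(y,s)\le\ln\sigma$.
\item[(c)] If $\Gamma(y)>0$, then $Y(y,0)\le Y(y,s)\le Y(y,0)+\ln(1+s^2/\Gamma(y)^2)$.
\item[(d)] $Y(y',s)\le Y(y,s)+4\|y'-y\|/\sigma$ for all $y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A call can only increase $U_y$, and it leaves the values on the old set $Q$ unchanged. Hence $\min_QU_y$ does not increase, and the new $C(y,s)$ is contained in the old one. After a centroid call with direction $\bar w$, the new $C(y,0)$ also lies in $\{w:U_y(w)\le U_y(\bar w)\}$. Since $U_y$ is strongly convex, this set lies in a halfspace with $\bar w$ on its boundary. By Lemma~\ref{lem:grunbaum}, the volume is multiplied by at most $1-1/e<e^{-1/3}$.

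(b) Let $p=\Pi_Sy$ and $w_0=y-p$. The function $h_{S-p}$ is $2$-Lipschitz and vanishes at $w_0$, so \eqref{eq:N} gives
\[
\|w-w_0\|^2\le N_y(w)^2\le4\|w-w_0\|+\|w-w_0\|^2 .
\]
Thus $C(y,s)$ lies between the balls of radii $\min\{1,\sigma^2\}/5$ and $\sigma$ around $w_0$.

(c), (d) The function $N_y^2$ is convex and vanishes at $w_0$. Hence for $0<\lambda\le\lambda'$, the set $\{N_y\le\lambda'\}$ is contained in the dilation of $\{N_y\le\lambda\}$ about $w_0$ by the factor $(\lambda'/\lambda)^2$. Taking $\lambda=\Gamma(y)$ and $\lambda'=\sigma$ proves (c). For (d), let $\eta=\|y'-y\|$. By Lemma~\ref{lem:gap}, every $w\in C(y',s)$ satisfies
\[
N_y(w)\le N_{y'}(w)+\eta\le(\Gamma(y')^2+s^2)^{1/2}+\eta\le\sigma+2\eta .
\]
So $Y(y',s)-Y(y,s)\le2\ln(1+2\eta/\sigma)\le4\eta/\sigma$.
\end{proof}

We now prove the tracking bound. The idea is that a long period with a large gap reduces the volume even at coarse scales $s$, where the movement of the leader restores it only slowly.

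\begin{lemma}\label{lem:track}
In every early epoch $\tau$, $\sum_{t=\tau}^{2\tau-1}e_t=O(n)$.
\end{lemma}
\begin{proof}
Set $\eta=8/\tau$ and $\delta=48n\eta$. If $\delta\ge1$, the sum is at most $\tau\le384n$. So assume $\delta<1$, and let $\Lambda=\ln(5/\delta^2)$. Let $t_1<\dots<t_M$, with $M=\tau/2$, be the even steps of the epoch. Write $\Gamma_i$ and $Y_i(s)$ for $\Gamma(y_{t_i})$ and $Y(y_{t_i},s)$ just before the call of step $t_i$. By \eqref{eq:leader} and Lemma~\ref{lem:gap}, $\Gamma_i\le1$.

We pass from index $i$ to $i+1$ by making a centroid call at $y_{t_i}$, making one more call, and then moving the point of evaluation by at most $\eta$. Lemmas~\ref{lem:gap} and~\ref{lem:vol}(a),(d) give
\begin{equation}\label{eq:refill}
\Gamma_{i+1}\le\Gamma_i+\eta,\qquad Y_{i+1}(s)\le Y_i(s)+4\eta/s\quad(s>0).
\end{equation}
If $\Gamma_i,\Gamma_{i+1}>\delta$, then $\Gamma(y_{t_i})\ge\delta-\eta\ge\delta/2$ just before the move, and the same lemmas give
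\begin{equation}\label{eq:drop}
Y_{i+1}(0)\le Y_i(0)-\frac1{3n}+\frac{8\eta}\delta=Y_i(0)-\frac1{6n}.
\end{equation}

An \emph{excursion} is a maximal interval $I=\{i,\dots,i'\}$ of indices at which $\Gamma>\delta$. Put $j_I=(|I|-1)/(6n)$. By \eqref{eq:drop} and Lemma~\ref{lem:vol}(b),
\begin{equation}\label{eq:length}
j_I\le Y_i(0)-Y_{i'}(0)\le\Lambda .
\end{equation}
Fix $u\in[0,\Lambda/2]$ and let $s=\delta e^u$, so that $\delta\le s\le\sqrt5$. By Lemma~\ref{lem:vol}(c),
\[
Y_i(s)-Y_{i'}(s)\ge j_I-\ln(1+e^{2u})\ge j_I-1-2u .
\]
Now telescope $Y_M(s)-Y_1(s)$. Use the last inequality on the excursions with $j_I>1+2u$, and use \eqref{eq:refill} for all other increments. Lemma~\ref{lem:vol}(b) places every $Y_i(s)$ in $[-\Lambda,1]$, and $M\eta=4$. Therefore
\[
\sum_I(j_I-1-2u)_+\le\Lambda+1+\frac{16}{\delta}e^{-u}.
\]
Integrating over $u\in[0,\Lambda/2]$ and using $j_I\le\Lambda$, we obtain
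\[
\frac14\sum_I(j_I-1)_+^2\le\frac{\Lambda(\Lambda+1)}2+\frac{16}\delta=O(1/\delta)=O(\tau/n).
\]
We have $|I|\le7n+6n(j_I-1)_+$. So either $|I|\le14n$ or $|I|\le12n(j_I-1)_+$, and
\begin{equation}\label{eq:squares}
\sum_I|I|^2\le14nM+144n^2\sum_I(j_I-1)_+^2=O(n\tau).
\end{equation}

It remains to sum the errors. Outside the excursions, $e_{t_i}\le\Gamma_i\le\delta$. In an excursion $I$ with $1\notin I$, \eqref{eq:refill} gives $e_{t_i}\le\delta+\eta|I|$. If $1\in I$, then $e_{t_i}\le e_\tau+\eta|I|$ by \eqref{eq:e}, and $|I|\,e_\tau=O(n\tau^{-1/3}\ln\tau)=O(n)$ by \eqref{eq:length} and Lemma~\ref{lem:fw}. With \eqref{eq:squares},
\[
\sum_{i=1}^Me_{t_i}\le M\delta+\eta\sum_I|I|^2+O(n)=O(n).
\]
The odd steps are covered by $e_{t_i+1}\le e_{t_i}+\eta$.
\end{proof}

We turn to the late epochs. First we show that one block brings the inner and outer approximations of $\K$ into agreement at its test points.

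\begin{lemma}\label{lem:test}
At the end of a complete block, each of its test points $q$ satisfies $\dist(q,S)\le\dist(q,K^+)+3\varepsilon$.
\end{lemma}
\begin{proof}
Initially $\Gamma(q)\le\dist(q,S)\le4$. For $q=y_a$ this follows from \eqref{eq:leader}. For a probe it follows from $P\subseteq x_1+3\B$, which also gives $\Sigma_a\preceq9I$. The block has $(2n+1)L$ even steps, so $q$ receives at least $L$ centroid calls. If $\Gamma(q)>\varepsilon$ at the end, Lemma~\ref{lem:vol}(a),(b) would give
\[
\ln(\varepsilon^2/5)<Y(q,0)\le\ln4-L/(3n)\le\ln(\varepsilon^2/5).
\]
Hence some $w\in Q$ has $N_q(w)\le\varepsilon$. Let $\gamma=\dist(q,S)$, and assume $\gamma>3\varepsilon$, since otherwise we are done. By \eqref{eq:N}, $\|w\|\le\gamma+\varepsilon$. For every $x\in K^+$,
\[
\|q-x\|^2\ge2w^\top(q-x)-\|w\|^2\ge-U_q(w)-2\varepsilon\|w\|\ge\gamma^2-\varepsilon^2-2\varepsilon(\gamma+\varepsilon)\ge(\gamma-3\varepsilon)^2 .\qedhere
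\]
\end{proof}

The last lemma shows that the extra regret of the late epochs is summable.

\begin{lemma}\label{lem:late}
For every late epoch $\tau$ and every $\tau\le t'\le2\tau$,
\[
\Phi_{t'}-\Phi_\tau\le\sum_{t=\tau}^{t'-1}\frac1{2t}+O\big(\tau^{-1/21}\ln^3\tau\big).
\]
\end{lemma}
\begin{proof}
We have $W=O(n^2\ln\tau)$ and $n<\tau^{1/7}$. By Lemmas~\ref{lem:ftl} and~\ref{lem:fw}, the steps of the first block contribute $O(W\tau^{-1/3})=O(\tau^{-1/21}\ln\tau)$ in addition to the terms $\frac1{2t}$. So we may assume $t'>t_1:=\tau+W$ and bound $\Phi_{t'}-\Phi_{t_1}$. Define
\[
\Psi_t(P)=\mu\ln\Big(\frac1{\vol(3\B)}\int_Pe^{-F_t(x)/\mu}\,dx\Big).
\]
For $t\ge t_1$, use $\ell_{t+1}(x)\ge g_{t+1}^\top(x-x_{t+1})$ and Lemma~\ref{lem:gauss}(a) to get
\begin{equation}\label{eq:ew}
\Psi_{t+1}(P)-\Psi_t(P)=\mu\ln\E_{\pi_t}e^{-\ell_{t+1}/\mu}\le\frac1{2t}+g_{t+1}^\top(x_{t+1}-z_t)\le\frac1{2t}+\dist(z_t,S).
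\end{equation}
Call $\dist(z_t,S)$ the \emph{cost} of step $t$.

\emph{Stability.} Consider a block other than the first, starting at $a$, and keep its body $P$ fixed. On $P$ we have $\|\nabla\ell_i(x)\|\le1+\|x-x_i\|\le6$. For $a\le t\le a+2W$, apply Lemma~\ref{lem:gauss}(c) with $\xi=(F_a-F_t)/\mu$ and $\beta=\frac\mu\tau(12W/\mu)^2=144/(10^5n)$. This gives
\begin{equation}\label{eq:stable}
|\E_{\pi_t}\varphi-\E_{\pi_a}\varphi|\le\frac{\sqrt{\Var_{\pi_a}\varphi}}{20\sqrt n}.
\end{equation}

\emph{Cost when there is no reset.} Suppose this block ends without a reset. Its probes then lie in $K^+$, so they are within $3\varepsilon$ of $S$ by Lemma~\ref{lem:test}. For $t$ in the next block, \eqref{eq:stable} with linear $\varphi$ gives $\|\Sigma_a^{-1/2}(z_t-z_a)\|\le1/(20\sqrt n)$. The $\ell_1$ norm of this vector is at most $1/20$, so $z_t$ is a convex combination of the probes. Each step of the next block therefore costs at most $3\varepsilon$.

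\emph{Cost after a reset.} Suppose a block starting at $a$, possibly the first, ends with a reset, and let $P$ be the new body. Since $\dist(y_a,P)\le\dist(y_a,S)\le1$, Lemma~\ref{lem:test} gives $\Delta_{S,P}(y_a)^2\le6\varepsilon$. This remains true as $S$ grows. By \eqref{eq:leader} and Lemma~\ref{lem:gap}, throughout the next block
\begin{equation}\label{eq:close}
\|\Pi_Sy_t-\Pi_Py_t\|\le\Delta_{S,P}(y_t)\le\sqrt{6\varepsilon}+8W/\tau\le11W/\tau .
\end{equation}
Lemma~\ref{lem:gauss}(b) gives $\|z_t-\Pi_Py_t\|\le\sqrt{n\mu/\tau}\le317nW/\tau$. So the total cost of the next block is at most $328nW^2/\tau\le\mu/5$.

\emph{Gain from a reset.} Suppose a block other than the first, starting at $a$ with body $P$, ends with a reset. Some halfspace contains a probe and is disjoint from $K^+$, so $\pi_a(K^+)\le1-\frac1e+\frac1{10}<\frac34$ by Lemma~\ref{lem:grunbaum}. Applying \eqref{eq:stable} to the indicator of $K^+$ gives $\pi_{a+W}(K^+)\le\frac45$ before the reset. Since $K^+\subseteq P$,
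\[
\Psi_{a+W}(K^+)=\Psi_{a+W}(P)+\mu\ln\pi_{a+W}(K^+)\le\Psi_{a+W}(P)-\mu/5 .
\]

\emph{Summation.} Every reset except the first thus pays for the block that follows it. Let $P_1$ and $P'$ be the bodies used in steps $t_1$ and $t'-1$. Summing \eqref{eq:ew},
\begin{equation}\label{eq:sum}
\Psi_{t'}(P')-\Psi_{t_1}(P_1)\le\sum_{t=t_1}^{t'-1}\frac1{2t}+\frac\mu5+3\tau\varepsilon .
\end{equation}
We compare $\Psi$ with $\Phi$ at both ends. From $\vol P_1\le\vol(3\B)$, $\Delta_{\K,P_1}\le\Delta_{S,P_1}$ and \eqref{eq:close},
\[
\Psi_{t_1}(P_1)\le-\min_{P_1}F_{t_1}=\Phi_{t_1}+\frac{t_1}2\Delta_{\K,P_1}(y_{t_1})^2\le\Phi_{t_1}+\frac{121W^2}\tau\le\Phi_{t_1}+\mu .
\]
The body $P'$ contains the ball of radius $\varepsilon$ around $\Pi_\K y_{t'}$, and $F_{t'}$ is $12\tau$-Lipschitz on $P'$. Integrating over this ball gives
\[
\Psi_{t'}(P')\ge\Phi_{t'}-12\tau\varepsilon-\mu n\ln(3/\varepsilon).
\]
Together with \eqref{eq:sum}, these bounds show that $\Phi_{t'}-\Phi_{t_1}$ exceeds $\sum_{t=t_1}^{t'-1}\frac1{2t}$ by at most
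\[
\tfrac65\mu+15\tau\varepsilon+\mu n\ln(3/\varepsilon)=O(n^6\tau^{-1}\ln^3\tau)=O(\tau^{-1/7}\ln^3\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Every played point lies in $S\subseteq\K$, and each round makes one call. Apply Lemma~\ref{lem:ftl} in the early epochs and Lemma~\ref{lem:late} in the late ones. The sum of $\tau^{-1/21}\ln^3\tau$ over all powers of two is finite, so
\[
\Reg_T\le\Phi_T\le\frac12\ln T+O(1)+\sum_{t<T,\ t\text{ in an early epoch}}e_t .
\]
By Lemma~\ref{lem:fw} the last sum is $O((DT)^{2/3}+\ln(2T))$, which gives the dimension-free bound. By Lemmas~\ref{lem:fw} and~\ref{lem:track}, early epoch $\tau$ contributes $O(\min\{\tau^{2/3},n\})$. (If the horizon ends inside the epoch, complete it by repeating the last loss.)

If $T\le n^{3/2}$, these contributions sum to $O(T^{2/3})$. Otherwise they sum to
\[
O\Big(n+n\ln\frac{\min\{T,n^7\}}{n^{3/2}}\Big)=O\Big(n+n\ln\frac{\min\{T,n^2\}}{n^{3/2}}\Big),
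\]
because the first logarithm is at most $11$ times the second. In both cases the sum is $O(\rho(n,T))$. Restoring the units proves the theorem.
\end{proof}

\section{LOWER BOUND}\label{sec:lower}

The lower bound holds for learners with more information than Algorithm~\ref{alg}. Let $r=G/(7\alpha)$. The learner knows $n,T,G,\alpha$ and is told that $r\B\subseteq\K\subseteq3r\B$. The losses are defined and satisfy \eqref{eq:sc} on all of $3r\B$, and each is revealed in full after its round. A possibly randomized learner is \emph{admissible} if it makes at most one call per round and plays in $\K$ almost surely, for every such set, every valid oracle for it and every such loss sequence.

\begin{theorem}\label{thm:lower}
For all $n,T\ge1$, all $G,\alpha>0$ and every admissible learner, there are a set, an oracle and a fixed loss sequence as above such that
\[
\E[\Reg_T]=\Omega\Big(\frac{G^2}\alpha\big(\ln T+\rho(n,T)\big)\Big).
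\]
Hence the minimax regret is $\Theta\big(\frac{G^2}{\alpha}(\ln T+\rho(n,T))\big)$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:lower}}

By scaling, take $\alpha=1$, $G=7$ and $r=1$. We build on Aggarwal's lower bound for convex losses \cite{Aggarwal26}, which pairs a cube with a simplex so that the sparsity obstruction of \cite{Jaggi13,Lan13} recurs in every stage. Our version uses one cube coordinate per stage, which avoids a logarithmic loss in the dimension. Its side lengths decay harmonically, which accommodates strong convexity and produces the logarithm in \eqref{eq:rho}.

Let $H,m\ge1$ and $d=72H$ be integers with $mH\le T$ and $1+m+d\le n$. Let $\delta_j=\frac1{60(j+\sqrt d)}$. In $\R\times\R^m\times\R^d\times\R^{n-1-m-d}$, define the ordered set of \emph{vertices}
\[
V=\big\{(2,\ (\delta_j\sigma_j)_{j\le m},\ \mathbf e_i,\ 0):\ \sigma\in\{\pm1\}^m,\ i\le d\big\}.
\]
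For $A\subseteq V$ let $\K_A=\conv(\B\cup A)$, so that $\B\subseteq\K_A\subseteq3\B$. The oracle of $\K_A$ answers $w=0$ with $0$. For $w\ne0$ it returns the first vertex in $A$ that maximizes $w^\top x$ over $\K_A$, or $w/\|w\|$ if there is none. The feasible set is $\K_V$.

Draw $s\in\{\pm1\}^m$ uniformly and let $x^*=(2,(\delta_js_j)_{j\le m},\mathbf 1/d,0)\in\K_V$. Let $J_k$ be the linear map that sets the cube coordinates $k+1,\dots,m$ to zero and keeps all other coordinates. \emph{Stage} $k\in\{1,\dots,m\}$ consists of $H$ rounds with the loss
\[
f^{(k)}(x)=\|J_k(x-x^*)\|+\tfrac12\|x-J_kx^*\|^2 .
\]
Any remaining rounds use $f^{(m)}$. The loss $f^{(k)}$ is $1$-strongly convex, has subgradients of norm at most $7$ on $3\B$, and depends only on $s_1,\dots,s_k$. Moreover,
\begin{equation}\label{eq:comp}
f^{(k)}(x^*)=\frac12\sum_{j>k}\delta_j^2\le\frac1{7200(k+\sqrt d)}=\frac{\delta_k}{120}.
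\end{equation}

The following indistinguishability argument is from \cite{Aggarwal26}. We repeat it for our sets.

\begin{lemma}\label{lem:hull}
Almost surely $x_t\in\K_{A_t}$ for all $t$, where $A_t$ is the set of vertices returned before $x_t$ is played.
\end{lemma}
\begin{proof}
There are finitely many pairs $(A,s)$. So for almost every random seed, the learner is feasible on all the instances with set $\K_A$ and losses given by $s$. Fix such a seed, fix $s$, and run the learner on $\K_V$. The oracle of $\K_{A_t}$ gives the same answer to every query made before $x_t$. The run on $\K_{A_t}$ therefore plays the same $x_t$, which must lie in $\K_{A_t}$.
\end{proof}

Next we show that few of the known vertices are still useful in stage $k$.

\begin{lemma}\label{lem:stage}
In every round $t$ of stage $k$, $\E f^{(k)}(x_t)\ge\delta_k/60$.
\end{lemma}
\begin{proof}
Give a vertex with signs $\sigma$ the score $Z=\sum_{l=1}^k\frac1l\,\mathbf 1[\sigma_{k+1-l}\ne s_{k+1-l}]$, and call it \emph{good} if $Z<\frac14$. A reply in stage $k-l$, with $l\ge1$, is determined by the seed and $s_1,\dots,s_{k-l}$. Condition on these. If the reply is a vertex, then $lZ$ is at least its number of disagreements with $s_{k-l+1},\dots,s_k$, which is binomial with parameters $l$ and $\frac12$. By Hoeffding's inequality, the reply is a good vertex with probability at most $e^{-l/8}$. This bound is trivial for $l=0$. So the expected number of good vertices in $A_t$ is at most $H\sum_{l\ge0}e^{-l/8}\le9H$. With probability at least $\frac12$ there are at most $18H=d/4$ of them. Assume this event.

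We claim that every $x'\in\conv A_t$ satisfies $\|J_k(x'-x^*)\|\ge\delta_k/6$. Write $x'$ as a convex combination of $A_t$.

\emph{Case 1}: the good vertices have total weight at least $\frac12$. Then a set of at most $d/4$ simplex coordinates has sum at least $\frac12$ in $x'$ and at most $\frac14$ in $x^*$. So $\|J_k(x'-x^*)\|\ge1/(2\sqrt d)\ge\delta_k$.

\emph{Case 2}: they have weight less than $\frac12$. Let $p_j$, for $j\le k$, be the weight of the vertices with $\sigma_j\ne s_j$. The average score is $\sum_{l\le k}p_{k+1-l}/l\ge\frac18$. Since $\sum_ll^{-2}<\frac94$, the Cauchy-Schwarz inequality gives $\|p\|\ge\frac1{12}$. Cube coordinate $j$ of $x'-x^*$ has absolute value $2\delta_jp_j\ge2\delta_kp_j$, and the claim follows.

Let $\gamma=\|J_k(x_t-x^*)\|$ and apply Lemma~\ref{lem:hull}. If $A_t$ is empty, then $x_t\in\B$ and $\gamma\ge1$. Otherwise $x_t=(1-\theta)x'+\theta u$ with $x'\in\conv A_t$, $u\in\B$ and $\theta\in[0,1]$. The first coordinate of $x_t$ is at most $2-\theta$, so $\theta\le\gamma$ and $\|x_t-x'\|\le4\gamma$. The claim gives $5\gamma\ge\delta_k/6$. Thus $f^{(k)}(x_t)\ge\delta_k/30$ on our event, and $f^{(k)}$ is nonnegative everywhere.
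\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to prove the two terms separately. The logarithmic term is classical (see \cite{ABRT08}), and we recall a proof. Take $\K=\B$ and $f_t(x)=\frac12\|x-b_t\mathbf e_1\|^2$, where $p$ is uniform on $[0,1]$ and, given $p$, the $b_t$ are independent Bernoulli$(p)$ variables. Then
\[
\E[f_t(x_t)-f_t(p\mathbf e_1)]=\tfrac12\E\|x_t-p\mathbf e_1\|^2\ge\tfrac12\E\Var(p\mid b_1,\dots,b_{t-1})=\frac1{12(t+1)}.
\]
So $\E[\Reg_T]=\Omega(1+\ln T)$.

Let $d_0=\min\{n/2,T^{2/3}\}$. If $d_0<72$, then $\rho(n,T)=O(1)$ and the bound above suffices. Otherwise use the construction with
\[
H=\lfloor d_0/72\rfloor,\qquad m=\min\{\lfloor T/H\rfloor,\ \lfloor n/2\rfloor-1\}.
\]
Then $d_0/2\le d\le d_0$ and $m\ge\frac13\min\{T/d_0,n\}$. The rounds after stage $m$ have nonnegative regret against $x^*$, because $f^{(m)}(x^*)=0$. By Lemma~\ref{lem:stage} and \eqref{eq:comp},
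\[
\E[\Reg_T]\ge H\sum_{k=1}^m\frac{\delta_k}{120}\ge\frac H{7200}\ln\Big(1+\frac m{1+\sqrt d}\Big)\ge\frac H{7200}\ln\Big(1+\frac\kappa6\Big),
\qquad\kappa=\frac{\min\{T/d_0,n\}}{\sqrt{d_0}}\ge1 .
\]
This is $\Omega(d_0(1+\ln\kappa))$. If $T\le n^{3/2}$, then $d_0\ge T^{2/3}/2$. If $T>n^{3/2}$, then $d_0=n/2$ and $\kappa\ge\min\{T,n^2\}/n^{3/2}$. In both cases $\E[\Reg_T]=\Omega(\rho(n,T))$.

In both constructions the losses are drawn independently of the learner's seed, so some fixed sequence attains the bound. The statement about the minimax regret follows with Theorem~\ref{thm:upper}.
\end{proof}

\section{DISCUSSION}

With one linear optimization per round and strongly convex losses, the term $\rho(n,T)$ in the minimax regret passes through three regimes. It grows like $T^{2/3}$ until $T\approx n^{3/2}$, then logarithmically until $T\approx n^2$, and then stops growing.

Two questions remain. The first concerns computation. We assumed that centroids, moments and projections onto the stored hull are computed exactly. Random walks can approximate centroids and moments in polynomial time \cite{LV07}, but we have not analyzed such an implementation or optimized the constants. We do not know whether the optimal regret can be reached at a cost per round close to that of Online Frank-Wolfe. The second concerns the diameter. Our lower bound uses sets of diameter $\Theta(G/\alpha)$, and the exact dependence on $D$ when $D\ll G/\alpha$ is left open.

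\appendix
\section{MISSING PROOFS}

\subsection{Proof of Lemma \ref{lem:gap}}

Since $\Pi_Ay\in A'$, the Pythagorean inequality for the projection onto $A'$ gives
\[
\|y-\Pi_Ay\|^2\ge\|y-\Pi_{A'}y\|^2+\|\Pi_Ay-\Pi_{A'}y\|^2,
\]
which is the first claim. For $w\in Q$ we have $h_S(w)=h_\K(w)\ge w^\top\Pi_\K y$, so
\[
U_y(w)\ge\|w\|^2-2w^\top(y-\Pi_\K y)\ge-\dist(y,\K)^2 .
\]
This gives $\Delta_{S,\K}(y)\le\Gamma(y)$. Also $\Gamma(y)\le N_y(0)=\dist(y,S)$.

If a continuously differentiable $\psi\ge0$ satisfies $\|\nabla\psi\|\le2\sqrt\psi$, then $\sqrt{\psi+c}$ is $1$-Lipschitz for every $c>0$, and hence so is $\sqrt\psi$. The gradient of $\Delta_{A,A'}(y)^2$ is $2(\Pi_{A'}y-\Pi_Ay)$, and the gradient of $N_y(w)^2$ in $y$ is $2(y-\Pi_Sy-w)$. Both satisfy this condition, by the first claim and by \eqref{eq:N} respectively. The function $\Gamma$ is a minimum of $1$-Lipschitz functions.

Finally, a call does not increase $\dist(y,S)$, leaves $U_y$ unchanged on the old set $Q$, and can only enlarge $Q$. So it increases neither $\Delta_{S,\K}(y)$ nor $\Gamma(y)$. \qed

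\subsection{Proof of Lemma \ref{lem:gauss}}

(a) The function $\lambda\mapsto\ln\E_\pi e^{\lambda\theta^\top(x-z)}$ and its derivative vanish at $0$. Its second derivative is the variance of $\theta^\top x$ under a distribution of the same form as $\pi$, with $y$ replaced by $y+\lambda\nu\theta$. By Lemma~\ref{lem:BL}, this variance is at most $\nu\|\theta\|^2$. Integrate twice.

(b) Let $p=\Pi_Py$. Since $P$ is convex and contains $p$, the vector field $(x-p)e^{-\|x-y\|^2/(2\nu)}$ has nonnegative outward flux through the boundary of $P$. The divergence theorem gives $\E_\pi[(x-p)^\top(x-y)]\le n\nu$. For $x\in P$, the optimality of $p$ gives $(x-p)^\top(x-y)\ge\|x-p\|^2$. Jensen's inequality completes the proof.

(c) Let $\zeta=d\pi'/d\pi$, so that $\E_\pi\zeta=1$ and $\nabla\zeta=\zeta\nabla\xi$. Lemma~\ref{lem:BL} gives $\Var_\pi\zeta\le\beta\,\E_\pi\zeta^2=\beta(1+\Var_\pi\zeta)$, so $\Var_\pi\zeta\le\beta/(1-\beta)$. The difference $\E_{\pi'}\varphi-\E_\pi\varphi$ is the covariance of $\zeta$ and $\varphi$ under $\pi$, and the claim follows from the Cauchy-Schwarz inequality. \qed

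\end{document}
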